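# Near-Optimal Dimension-Free Sample Complexity of Nonconvex Learning with Hölder Gradients: A Threshold at Exponent One Half

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many examples are needed, independently of the dimension, to make the gradient of a nonconvex population risk at most $\epsilon$ in norm. Suppose the loss gradients have bounded variance and are $\nu$-Hölder continuous in mean square. Up to logarithmic factors, the answer is $\epsilon^{-3}$ for $\nu\ge 1/2$ and $\epsilon^{-1-1/\nu}$ for $0<\nu\le 1/2$. This follows from upper and lower bounds for a general modulus of continuity, which show that the governing quantity is a Hölder constant of order one half. The upper bound is attained by a one-pass method. It gives $\widetilde O(\epsilon^{-3})$ examples for shallow ReLU networks under an anti-concentration condition, with no dependence on width or input dimension. The lower bound holds for every learner, including those that reuse data and have unlimited computation. It requires a very large finite dimension. For $\nu\le1/2$ it holds even when each individual loss is Lipschitz and has a $\nu$-Hölder gradient.**

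***Index Terms*—Learning Theory, Nonconvex Optimization, Hölder Continuity, Variance Reduction, Minimax Lower Bounds**

## I. Introduction

For nonconvex models, the success of training is commonly measured by the gradient of the population risk $F$. Lei [1] proved that stochastic gradient descent (SGD) on $n$ examples in dimension $d$ reaches $\|\nabla F\|^2=\widetilde O(d/n)$, improving on [2]. When $d$ is large, one-pass methods give better guarantees. To reach $\|\nabla F\|\le\epsilon$, SGD needs $O(\epsilon^{-4})$ examples [5] and variance reduction needs $O(\epsilon^{-3})$ [7]. All these results assume Lipschitz gradients, and [1] closes by asking what happens under Hölder continuity.

This question covers common models. A perturbation of size $r$ changes the state of a ReLU unit on a fraction of order $r$ of the inputs. The root mean square change of the gradient is then of order $\sqrt r$, so the gradient is Hölder continuous with exponent $\nu=1/2$ in mean square.

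Existing arguments point in opposite directions. Adapting the usual one-pass analyses gives $\epsilon^{-3-1/\nu}$ examples for minibatch SGD and $\epsilon^{-2-1/\nu}$ for variance reduction. This suggests that every loss of smoothness has a polynomial cost. In a covering argument, however, $\nu$ only changes the radius of the cover. This suggests that a learner who reuses data might pay almost nothing. What is the true statistical cost of rough gradients when the dimension is unrestricted?

We answer this question up to logarithmic factors. Our contributions are as follows.

- We bound the population gradient of a one-pass method by the quadratic variation of the loss gradients along its trajectory. The individual losses need not be smooth. For $\nu>1/2$ the method uses $O(\epsilon^{-3})$ examples, as in the smooth case. For $\nu<1/2$ it uses $O(\epsilon^{-1-1/\nu})$, which is the usual iteration bound of noiseless gradient descent.
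- We prove a matching lower bound for all learners in sufficiently large dimension. Both bounds are stated for a general mean-square modulus of continuity $\omega$. Both are governed by the largest value of $\omega(r)^2/r$ over an explicit range of scales.
- We obtain $\|\nabla F\|^2=\widetilde O(n^{-2/3})$, with constant probability, for shallow ReLU networks whose inputs are not concentrated near the activation thresholds.

Section II reviews earlier work and Section III states the problem. Section IV gives the general bounds and Section V their consequences. Section VI contains the proofs, except for the construction of the hard problem, which is in the Supplemental Material. Section VII concludes.

## II. Related Work

We group earlier results into upper bounds and lower bounds.

Uniform convergence of gradients was developed in [3, 4] and applied to SGD in [1, 2]. For general losses these bounds depend on $d$. Dimension-free bounds come from one-pass SGD [5], which was studied under Hölder continuity in [11], and from recursive gradient estimators [6, 7]. The estimator we use is not new. Nested reference points appear in [8], and binary-tree versions appear in private optimization [12, 13]. Those analyses assume Lipschitz gradients. Our allocation of examples across scales, and the resulting three regimes, parallel multilevel Monte Carlo [14]. For nonsmooth risks, [15, 16] study a relaxed criterion in which gradients are averaged over a neighborhood. We bound the gradient at the output itself.

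Arjevani et al. [9] proved that $\epsilon^{-4}$ stochastic gradient queries are necessary under bounded variance, and $\epsilon^{-3}$ under mean-square smoothness. Query bounds with unbounded variance are given in [17]. Such results do not restrict a learner that sees each sampled loss in full. Foster et al. [10] showed that this distinction matters for convex problems, and listed the nonconvex case as an open problem.

The statistical part of our lower bound adapts fingerprinting arguments [18, 19] and their use against adaptive data analysis [20, 21]. We must build the adversary into one fixed loss, which the learner can inspect everywhere. To keep its gradient small we use a hierarchy of length scales, in the spirit of Bourgain's embedding of trees [22].

## III. Problem Formulation

Let $z_1,\dots,z_n$ be drawn independently from a distribution $\rho$ on $\mathcal Z$. Let $f:\mathbb R^d\times\mathcal Z\to\mathbb R$ be a loss and let $F(w)=\mathbb E_z f(w;z)$. All norms are Euclidean. We write $\nabla f(w;z)$ for the gradient, or for a fixed measurable substitute where $f$ is not differentiable. We assume throughout that $F$ is differentiable and $\mathbb E_z\nabla f(w;z)=\nabla F(w)$.

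Our first assumption concerns only the starting point.

**Assumption 1.** $F(0)-\inf F\le\Delta$ and $\mathbb E_z\|\nabla f(0;z)-\nabla F(0)\|^2\le\sigma^2$.

A *modulus* is a positive nondecreasing function $\omega$ on $(0,\infty)$ such that $\omega(r)/r$ is nonincreasing. A modulus is continuous and satisfies
$$\omega(s)\ge\omega(r)\min\{1,s/r\}\qquad\text{for all }r,s>0.\tag{1}$$

**Assumption 2.** For a modulus $\omega$ and all $w\ne w'$,
$$\mathbb E_z\|\nabla f(w;z)-\nabla f(w';z)\|^2\le\omega(\|w-w'\|)^2.$$

The risk may be smoother than the losses, so we give it its own modulus.

**Assumption 3.** For a modulus $\omega_F\le\omega$ with $\omega_F(0+)=0$ and all $w\neq w'$,
$$\|\nabla F(w)-\nabla F(w')\|\le\omega_F(\|w-w'\|).$$

If $\omega(0+)=0$, Assumption 2 implies Assumption 3 with $\omega_F=\omega$.

A *learner* is any randomized map from $\mathcal Z^n$ to $\mathbb R^d$. It knows $f$ and the parameters above, but not $\rho$. Let $n^*(\epsilon)$ be the least $n$ with the following property. For every $d$, $\mathcal Z$ and $f$, some learner achieves $\|\nabla F(\hat w)\|\le\epsilon$ with probability at least $2/3$ for every $\rho$ satisfying Assumptions 1–3.

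Let $r_\epsilon$ be the smallest solution of $\omega_F(r)=\epsilon$. We always assume that it exists and that $r_\epsilon\le\Delta/\epsilon$. Otherwise a step of length $\Delta/\epsilon$ along $-\nabla F(0)$ shows that $\|\nabla F(0)\|\le2\epsilon$. Our complexity measure is
$$\mathcal N(\epsilon)=\frac{\Delta}{\epsilon^3}\,\sup\Big\{\frac{\omega(r)^2}{r}:\ 0<r\le\frac\Delta\epsilon,\ \ \omega_F(r)\ge\epsilon\Big\},\tag{2}$$
with $\sup\emptyset=0$. The supremum is a squared Hölder constant of order $1/2$, restricted to scales between one gradient step and the length of a whole trajectory. The symbols $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide logarithmic factors.

## IV. Sample Complexity for a General Modulus

### A. Upper Bounds

For an integer $t\ge1$, let $2^{j(t)}$ be the largest power of two dividing $t$, and put $t^-=t-2^{j(t)}$.

**Algorithm 1** (Dyadic variance reduction)

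**Input:** step length $r$, horizon $T=2^J$, batch sizes $b$ and $b_0,\dots,b_{J-1}$.

1. Set $w_0=0$. Let $g_0$ be the average of $\nabla f(0;z)$ over $b$ fresh examples.
2. For $t=1,\dots,T-1$, set $w_t=w_{t-1}-r\,g_{t-1}/\|g_{t-1}\|$, with $0/0=0$. Draw a batch $S_t$ of $b_{j(t)}$ fresh examples and set
$$g_t=g_{t^-}+\frac1{b_{j(t)}}\sum_{z\in S_t}\big(\nabla f(w_t;z)-\nabla f(w_{t^-};z)\big).$$

**Output:** $\hat w$ drawn uniformly from $w_0,\dots,w_{T-1}$.

Each example is used for at most two gradient evaluations. Define
$$V_t=\mathbb E_z\|\nabla f(w_t;z)-\nabla f(w_{t^-};z)\|^2.$$

**Theorem 1.** *Under Assumptions 1 and 3, Algorithm 1 satisfies*
$$\mathbb E\|\nabla F(\hat w)\|\le\frac{\Delta}{rT}+\omega_F(r)+2\Big(\frac{\sigma^2}{b}+\frac1T\sum_{t=1}^{T-1}\frac{2^{j(t)}}{b_{j(t)}}\,\mathbb EV_t\Big)^{1/2}.\tag{3}$$

**Remark 1** (Explanation). Take $b_j=2^jb_0$, so that step 2 uses $m=b_0JT/2$ examples. The second term under the root becomes $\frac{J}{2m}\mathbb E\sum_tV_t$. This quadratic variation plays the role that the dimension times the gradient second moment plays in [1]. It is evaluated only along the trajectory. A jump of the gradient is charged only to the examples that cross it.

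**Theorem 2.** *Let Assumptions 1–3 hold. Put $r=r_\epsilon$, $J=\lfloor\log_2(\Delta/(\epsilon r))\rfloor$ and*
$$\Sigma=\sum_{j=0}^{J-1}\frac{\omega(2^jr)}{\sqrt{2^jr}}.$$
*With suitable batch sizes, Algorithm 1 achieves $\mathbb E\|\nabla F(\hat w)\|\le6\epsilon$ from at most $1+\sigma^2/\epsilon^2+\Delta\Sigma^2/\epsilon^3$ examples. In particular,*
$$n^*(18\epsilon)\le1+\frac{\sigma^2}{\epsilon^2}+J^2\,\mathcal N(\epsilon).\tag{4}$$

### B. Lower Bounds

Algorithm 1 discards each example after one use. The next theorem shows that no learner can do much better.

**Theorem 3.** *There is a universal constant $C$ such that, for all $\Delta>0$, $\sigma\ge0$ and moduli $\omega,\omega_F$ as in Section III,*
$$n^*(\epsilon)\ge\mathcal N(\lambda\epsilon),\qquad\text{where }\lambda=C\log^C\Big(3+\frac{\Delta}{\epsilon r_\epsilon}\Big).\tag{5}$$

**Remark 2** (Tightness). If $\sigma\le\omega(\Delta/\epsilon)$, the choice $r=\Delta/\epsilon$ in (2) gives $\sigma^2/\epsilon^2\le\mathcal N(\epsilon)$. Then (4) and (5) agree up to logarithmic factors in the sample size and in the accuracy.

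Theorem 3 rests on the following construction. A function is *$B$-smooth* if its gradient is $B$-Lipschitz.

**Proposition 4.** *There is a universal constant $C$ with the following property. Let $N\ge3$ and $B\ge C\log^CN$. There exist a dimension $d$, a finite set $\mathcal Z$, a loss $h:\mathbb R^d\times\mathcal Z\to\mathbb R_+$ and a random distribution $\rho$ on $\mathcal Z$ such that, with $\bar h=\mathbb E_{z\sim\rho}h(\cdot;z)$:*

*(a) each $h(\cdot;z)$ is $B$-Lipschitz and $B$-smooth, $h(0;z)\le BN$, and $\nabla h(0;z)$ does not depend on $z$;*

*(b) every learner given $N$ examples achieves $\|\nabla\bar h(\hat w)\|\le1$ with probability at most $1/10$, over $\rho$, the examples and its own randomness.*

**Remark 3** (Comparison). The Lipschitz constant in (a) is only polylogarithmic in $N$. A sum of $N$ links, as used for query lower bounds [9], can have gradients of order $\sqrt N$. At the scale needed for $\nu<1/2$, such a function violates the Hölder condition between distant points. Our dimension is doubly exponential in a power of $N$, so Proposition 4 does not conflict with the $\widetilde O(d/n)$ rate of [1].

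## V. Generalization with Rough Gradients

### A. Hölder Continuous Gradients

**Corollary 5.** *Fix $0\le\nu\le\alpha\le1$ with $\alpha>0$. Let $\Delta=\sigma=1$, $\omega(r)=\min\{1,r^\nu\}$ and $\omega_F(r)=\min\{1,r^\alpha\}$. As $\epsilon\to0$,*
$$n^*(\epsilon)=\widetilde\Theta\big(\epsilon^{-3-\max\{0,\,1-2\nu\}/\alpha}\big).$$
*The upper bound has no logarithmic factor if $\nu\ne1/2$, and has a factor $\log^2(1/\epsilon)$ if $\nu=1/2$. In particular, for $\alpha=\nu$,*
$$n^*(\epsilon)=\begin{cases}\widetilde\Theta(\epsilon^{-3}),&1/2\le\nu\le1,\\[2pt] \widetilde\Theta(\epsilon^{-1-1/\nu}),&0<\nu\le1/2.\end{cases}$$
*For $\alpha=\nu\le1/2$, the lower bound holds even if every loss is nonnegative, $1$-Lipschitz and satisfies $\|\nabla f(w;z)-\nabla f(w';z)\|\le\|w-w'\|^\nu$.*

**Remark 4** (Comparison). In the units of [1], the optimal dimension-free rate for $\alpha=\nu$ is
$$\|\nabla F\|^2=\widetilde\Theta\big(n^{-\min\{2/3,\ 2\nu/(1+\nu)\}}\big).$$
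At $\nu=1/2$, the direct adaptations mentioned in Section I need $\epsilon^{-5}$ and $\epsilon^{-4}$ examples, whereas $\widetilde O(\epsilon^{-3})$ suffice. For a smooth risk ($\alpha=1$) the exponent is $\max\{3,4-2\nu\}$. The two classical exponents of [9] are the endpoints of this curve, and the whole benefit of variance reduction is already available at $\nu=1/2$.

### B. Shallow ReLU Networks

Let $z=(x,y)$ with $\|x\|\le1$. For $W=(w^{(1)},\dots,w^{(m)})$, consider
$$f(W;z)=\ell\big(\Phi(W;x),y\big),\qquad \Phi(W;x)=\frac1{\sqrt m}\sum_{k=1}^ma_k\max\{0,\langle w^{(k)},x\rangle+c_k\}.$$
The numbers $a_k\in[-1,1]$ and $c_k$ are fixed. The function $\ell\ge0$ is $1$-Lipschitz and $1$-smooth in its first argument.

**Corollary 6.** *Suppose $\mathbb P\{|\langle u,x\rangle+c_k|\le t\}\le Mt$ for all $u$, $k$ and $t>0$. For $\epsilon\le1$, Algorithm 1 achieves $\mathbb E\|\nabla F(\hat W)\|\le\epsilon$ from*
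$$O\Big(\frac1{\epsilon^2}+\frac{(1+M)F(0)}{\epsilon^3}\log^2\Big(2+\frac{(1+M)F(0)}\epsilon\Big)\Big)$$
*examples. The constant is universal.*

**Remark 5.** The condition holds with $M=2$ if $|c_k|=1$ and every nonzero linear functional of $x$ has a symmetric unimodal density. Indeed, such a density is at most $1$ outside $(-1/2,1/2)$. The uniform distribution on the unit ball of any dimension is an example. No model is assumed for the labels. We do not claim that the exponent $3$ is optimal within this class of networks.

## VI. Proofs

### A. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Put $e_t=g_t-\nabla F(w_t)$, $\zeta_0=e_0$, and $\zeta_t=e_t-e_{t^-}$ for $t\geq1$. The points $w_t$ and $w_{t^-}$ are determined before $S_t$ is drawn. Hence the $\zeta_t$ are martingale differences with
$$\mathbb E\|\zeta_0\|^2\le\sigma^2/b,\qquad\mathbb E\|\zeta_t\|^2\le\mathbb EV_t/b_{j(t)}.$$
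The error $e_t$ is the sum of $\zeta_s$ over $s=t,t^-,(t^-)^-,\dots,0$. An index $s\ge1$ occurs in this sum exactly when $s\le t<s+2^{j(s)}$. By orthogonality,
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|e_t\|^2\le\frac{\sigma^2}b+\frac1T\sum_{s=1}^{T-1}\frac{2^{j(s)}}{b_{j(s)}}\mathbb EV_s.\tag{6}$$

Define $w_T$ by one further step. We have
$$\langle\nabla F(w_t),g_t/\|g_t\|\rangle\ge\|g_t\|-\|e_t\|\ge\|\nabla F(w_t)\|-2\|e_t\|.$$
Assumption 3 therefore gives
$$F(w_{t+1})\le F(w_t)-r\|\nabla F(w_t)\|+2r\|e_t\|+r\,\omega_F(r).$$
Sum over $t$, divide by $rT$, and apply Jensen's inequality together with (6). □

*Proof of Theorem 2.* Write $r_j=2^jr$ and choose
$$b=1+\lfloor\sigma^2/\epsilon^2\rfloor,\qquad b_j=\big\lceil\Sigma\,\omega(r_j)\sqrt{r_j}/\epsilon^2\big\rceil.$$
There are $T/2^{j+1}$ indices with $j(t)=j$. For each of them $\|w_t-w_{t^-}\|\le r_j$, so $V_t\le\omega(r_j)^2$. The second term under the root in (3) is thus at most $\frac12\sum_j\omega(r_j)^2/b_j\le\epsilon^2/2$. Since $rT\ge\Delta/(2\epsilon)$, the right side of (3) is at most $(3+\sqrt6)\epsilon\le6\epsilon$.

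The number inside each ceiling is at least $\omega(r_j)^2/\epsilon^2\ge1$, so rounding at most doubles it. Step 2 therefore uses at most
$$\sum_{j<J}\frac{T}{2^{j}}\cdot\frac{\Sigma\,\omega(r_j)\sqrt{r_j}}{\epsilon^2}=\frac{rT\,\Sigma^2}{\epsilon^2}\le\frac{\Delta\Sigma^2}{\epsilon^3}$$
examples. Every $r_j$ is admissible in (2), so this is at most $J^2\mathcal N(\epsilon)$. Markov's inequality gives (4). □

### B. Proof of Theorem 3

Let $B=C\log^C(3+\Delta/(\epsilon r_\epsilon))$, with $C\ge1$ from Proposition 4. Since $\mathcal N$ is nonincreasing, it suffices to prove (5) for $\lambda=10B$. Fix $r\le\Delta/(\lambda\epsilon)$ with $\omega_F(r)\ge\lambda\epsilon$, and put
$$N=\Big\lfloor\frac{\Delta}{B\epsilon r}\Big\rfloor\ge10,\qquad\varrho=\Big(\frac{6B\epsilon}{\omega(r)}\Big)^2\le1.$$
Take $h$ and $\rho$ from Proposition 4, and let $h_0$ be any one fixed function $h(\cdot;z)$.

With probability $\varrho$, an example is a draw $z$ from $\rho$, and we set $\xi=1$. Otherwise it is a blank symbol, and $\xi=0$. Its loss is
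$$f(w)=\epsilon r\Big[h_0(w/r)+\frac\xi\varrho\big(h(w/r;z)-h_0(w/r)\big)\Big].$$
Then $F(w)=\epsilon r\,\bar h(w/r)$. Assumption 1 holds, because $\epsilon rBN\le\Delta$ and the gradient at $0$ is deterministic.

Between points at distance $s$, the gradient of $F$ changes by at most $2B\epsilon\min\{1,s/r\}$. The gradient of $f$ changes by at most $(1+2\xi/\varrho)$ times this amount, and $\mathbb E(1+2\xi/\varrho)^2\le9/\varrho$. By (1), Assumptions 2 and 3 hold.

If $n\le N/(10\varrho)$, then with probability at least $9/10$ at most $N$ examples are not blank. On that event the sample can be simulated from $N$ draws of $\rho$. Proposition 4(b) shows that any learner achieves $\|\nabla F(\hat w)\|\le\epsilon$ with probability at most $1/5$ on average over $\rho$, and hence for some $\rho$. Therefore
$$n^*(\epsilon)\ge\frac N{10\varrho}\ge\frac{\Delta\,\omega(r)^2}{400B^3\epsilon^3r}\ge\frac{\Delta}{(\lambda\epsilon)^3}\cdot\frac{\omega(r)^2}{r}.$$
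Take the supremum over $r$. □

### C. Proofs of Corollaries 5 and 6

*Proof of Corollary 5.* Here $r_\epsilon=\epsilon^{1/\alpha}$. The ratio $\omega(r)/\sqrt r$ equals $r^{\nu-1/2}$ for $r\le1$ and $r^{-1/2}$ for $r\ge1$. Summing geometric series gives
$$\Sigma=\begin{cases}O(1),&\nu>1/2,\\ O(\log(1/\epsilon)),&\nu=1/2,\\ O(r_\epsilon^{\nu-1/2}),&\nu<1/2.\end{cases}$$
Theorem 2 yields the upper bounds. The lower bounds follow from Theorem 3 with $r=1$ and $r=(\lambda\epsilon)^{1/\alpha}$.

For the last claim, put $B=C\log^C(\epsilon^{-1-1/\nu})$, $r=(2B\epsilon)^{1/\nu}$ and $N=\lfloor1/(B\epsilon r)\rfloor$. Use the loss $\epsilon r\,h(w/r;z)$. For small $\epsilon$ its gradient has norm at most $1/2$. Between points at distance $s$ the gradient changes by at most $r^\nu\min\{1,s/r\}\le s^\nu$. Proposition 4 shows that $N=\widetilde\Omega(\epsilon^{-1-1/\nu})$ examples do not suffice. □

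*Proof of Corollary 6.* Each loss is $1$-Lipschitz in $W$, and at any fixed $W$ it is almost surely differentiable. Dominated convergence gives $\nabla F=\mathbb E\nabla f$. The $k$th block of $\nabla f$ is
$$m^{-1/2}\,\ell'(\Phi(W;x),y)\,a_k\,\mathbb 1\{\langle w^{(k)},x\rangle+c_k>0\}\,x.$$
Let $\|W-\widetilde W\|=r$. The factor $\ell'$ changes by at most $\min\{2,r\}$. The $k$th indicator changes with probability at most $M\|w^{(k)}-\widetilde w^{(k)}\|\le Mr$. Hence
$$\mathbb E\|\nabla f(W;z)-\nabla f(\widetilde W;z)\|^2\le2\min\{4,r^2\}+2Mr\le(4+2M)r.$$
Apply Theorem 2 with $\omega(r)=\omega_F(r)=\sqrt{(4+2M)r}$, $\sigma=1$ and $\Delta=F(0)$. □

## VII. Conclusions

We determined the dimension-free sample complexity of nonconvex stationarity under mean-square Hölder continuity, up to logarithmic factors. Roughness leaves the exponent unchanged down to $\nu=1/2$, the value produced by ReLU units. Below that value it has a polynomial cost, which no reuse of data can avoid.

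Some limits remain. The logarithmic factors in our two bounds do not match. For $\nu>1/2$ our lower bound uses the mean-square form of the assumption. Finally, the hard problem has a very large dimension, and we do not determine the minimax rate as a joint function of $n$ and $d$.

## References

[1] Y. Lei, "Towards better generalization bounds of stochastic optimization for nonconvex learning."

[2] Y. Lei and K. Tang, "Learning rates for stochastic gradient descent with nonconvex objectives," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2021.

[3] S. Mei, Y. Bai, and A. Montanari, "The landscape of empirical risk for nonconvex losses," *Ann. Statist.*, 2018.

[4] D. J. Foster, A. Sekhari, and K. Sridharan, "Uniform convergence of gradients for non-convex learning and optimization," in *NeurIPS*, 2018.

[5] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, 2013.

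[6] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč, "SARAH: A novel method for machine learning problems using stochastic recursive gradient," in *ICML*, 2017.

[7] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," in *NeurIPS*, 2018.

[8] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," *J. Mach. Learn. Res.*, 2020.

[9] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[10] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth, "The complexity of making the gradient small in stochastic convex optimization," in *COLT*, 2019.

[11] Y. Lei, T. Hu, G. Li, and K. Tang, "Stochastic gradient descent for nonconvex learning without bounded gradient assumptions," *IEEE Trans. Neural Netw. Learn. Syst.*, 2020.

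[12] H. Asi, V. Feldman, T. Koren, and K. Talwar, "Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry," in *ICML*, 2021.

[13] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah, "Faster rates of convergence to stationary points in differentially private optimization," in *ICML*, 2023.

[14] M. B. Giles, "Multilevel Monte Carlo path simulation," *Oper. Res.*, 2008.

[15] A. Cutkosky, H. Mehta, and F. Orabona, "Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion," in *ICML*, 2023.

[16] G. Kornowski, "The complexity of finding stationary points in nonsmooth nonconvex optimization," arXiv:2609.17780, 2026.

[17] A. Fazla, E. C. Kaya, A. Upadhyay, and A. Hashemi, "Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance," arXiv:2604.16620, 2026.

[18] G. Tardos, "Optimal probabilistic fingerprint codes," *J. ACM*, 2008.

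[19] M. Bun, T. Steinke, and J. Ullman, "Make up your mind: The price of online queries in differential privacy," in *SODA*, 2017.

[20] M. Hardt and J. Ullman, "Preventing false discovery in interactive data analysis is hard," in *FOCS*, 2014.

[21] T. Steinke and J. Ullman, "Interactive fingerprinting codes and the hardness of preventing false discovery," in *COLT*, 2015.

[22] J. Bourgain, "The metrical interpretation of superreflexivity in Banach spaces," *Israel J. Math.*, 1986.

---

# Supplemental Material: Proof of Proposition 4

Section A defines a discrete search problem in which each step of progress uses up one example. Section B encodes it in a smooth loss. Section C shows that every approximate stationary point solves the search problem. Section D combines these facts.

## A. A Search Problem That Uses Up Examples

### 1. Parameters

For a small universal constant $c_0$ and a large universal constant $C_0$, chosen in that order, put
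$$J=\lceil C_0\log N\rceil,\qquad K=2^J,\qquad\gamma=3J+8,\qquad\eta=c_0/J^2.$$
Let $R=2^S$ be the smallest power of two that is at least $\gamma(N+1)$. Put
$$\beta_0=\frac1{20(N+1)},\qquad\tau=\frac{\beta_0}{11R(N+2)},\qquad\kappa=2K^{N+2}\exp\Big(-\frac{2K\tau^2}{(N+1)^2}\Big).$$
Since $1/\tau=O(JN^3)$, we can ensure $S\le J$ and $2\kappa\le\eta\le10^{-3}$.

### 2. Nodes, Items and Scores

Let $A$ be a large integer. We define finite sets $\mathcal V_0,\dots,\mathcal V_{N+1}$ of *nodes*. Nodes in $\mathcal V_t$ have *height* $t$, and $\mathcal V_0$ consists of a single root $o$.

- An *item* is a triple $c=(v,k,a)$, where $v$ is a node of height at most $N$, $k\in[K]$ and $a\in[A]$. We call $v$ its *parent* and $k$ its *slot*.
- A *list* is a possibly empty set of items with distinct slots.
- A node in $\mathcal V_{t+1}$ is a pair $(u,\beta)$. Here $u$ is a nonempty list whose items all have parents in $\mathcal V_t$, and $\beta\in\tau\mathbb Z\cap[\beta_0,1/2]$.

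The parents of a list or of a node are the parents of its items. The *ancestors* of a node are the node itself, its parents, their parents, and so on, excluding the root.

Draw $p_c$ independently and uniformly from $[0,1]$ for every item. Call $p$ *regular* if, for every $(v,k)$, at least $A/20$ of the numbers $p_{(v,k,a)}$ are at least $0.9$. For fixed $N$, the number of nodes is polynomial in $A$, while each pair $(v,k)$ fails with probability $e^{-\Omega(A)}$. Fix $A$ so that $p$ is regular with probability at least $0.99$.

Given $p$, let $z$ have independent coordinates $z_c\sim\mathrm{Bernoulli}(p_c)$. For $\theta\in\{z,p\}$ and a list $u$, put
$$m_\theta(u)=\frac1K\sum_{c\in u}\Big(\theta_c-\frac12\Big).$$
The number $\beta$ in a node $(u,\beta)$ should be read as a claimed value of $m_p(u)$. Define *scores* of lists and nodes recursively by $D_\theta(o)=0$ and
$$D_\theta(u)=\min_{v\text{ parent of }u}D_\theta(v),\qquad D_\theta(u,\beta)=D_\theta(u)+\gamma-\frac{|m_\theta(u)-\beta|}{\tau},$$
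with $D_\theta(\emptyset)=+\infty$. Every node has score at most $R$. Moreover,
$$D_\theta(v)\le R-|m_\theta(u)-\beta|/\tau\qquad\text{for every ancestor }(u,\beta)\text{ of }v.\tag{A.1}$$

**Lemma A.1.** *Fix $p$ and a nonempty list $u$. With probability at least $1-\kappa$, we have $|m_z(u)-m_p(u)|\le\tau/3$, and $D_z$ is within $1$ of $D_p$ at $u$ and at every node of the form $(u,\beta)$.*

*Proof.* At most $K^{N+2}$ lists occur in the recursion for these scores. By Hoeffding's inequality and a union bound, with probability at least $1-\kappa$ all of them satisfy $|m_z-m_p|\le\tau/(N+1)$. The recursion has at most $N+1$ levels, and each adds at most $1/(N+1)$ to the error. □

### 3. Masked Examples

A node $v$ is *visible* to $z$ if $|m_z(u)-\beta|\le11R\tau$ for all its ancestors $(u,\beta)$. An example is the vector $z$ with every coordinate erased whose parent is not visible. This defines the finite space $\mathcal Z$ and, given $p$, the distribution $\rho$.

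A node $(u,\beta)$ is visible exactly when its parents are visible and $|m_z(u)-\beta|\le11R\tau$. By induction on the height, the unerased coordinates determine which coordinates are erased.

Call a node $v$ *winning* if it has height $N+1$ and $D_p(v)\ge-8R$.

**Lemma A.2.** *Any learner given $N$ examples outputs a winning node with probability at most $\kappa$.*

*Proof.* Let $E(v)\subseteq[N]$ be the set of examples to which $v$ is visible. The likelihood of an example is the product of the Bernoulli likelihoods of its unerased coordinates. Given the sample, the $p_c$ are therefore independent Beta variables. For an item $c$ with parent $v$,
$$\mathbb E\Big[p_c-\frac12\,\Big|\,\text{sample}\Big]=\frac1{|E(v)|+2}\sum_{i\in E(v)}\Big(z_{i,c}-\frac12\Big).\tag{A.2}$$

Let $\hat m(u)$ be the posterior mean of $m_p(u)$. Condition on the sample and on the output node. By Hoeffding's inequality, with probability at least $1-\kappa$ every ancestor $(u,\beta)$ of the output satisfies $|m_p(u)-\hat m(u)|\le\tau$. Suppose this holds and the output is winning. Then (A.1) gives
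$$|\hat m(u)-\beta|\le10R\tau\qquad\text{for every ancestor }(u,\beta).\tag{A.3}$$

We claim that $|E(v)|\le N-t$ for the root and for each ancestor $v$, where $t$ is the height of $v$. This is clear for the root. Let $v=(u,\beta)$ have height $t\ge1$. For each parent $v'$ we have $E(v)\subseteq E(v')$, and $|E(v')|\le N-t+1$ by induction.

If the claim fails at $v$, all these sets equal one set $E$. Then (A.2) and the definition of visibility give
$$\hat m(u)=\frac{\sum_{i\in E}m_{z_i}(u)}{|E|+2}\le\frac{|E|}{|E|+2}(\beta+11R\tau)\le\beta-\frac{2\beta_0}{N+2}+11R\tau=\beta-11R\tau.$$
This contradicts (A.3), so the claim holds. At height $N+1$ it says $|E(v)|\le-1$, which is impossible. □

## B. The Loss

The parameter consists of *blocks* and scalars. A block is a vector $x$ with one coordinate for each of its *labels*. We regard $x_u^2$ as the *mass* on label $u$. Each label has a *quality* $q_z(u)\in[0,1]$, and the block has *value* $G_z=\sum_uq_z(u)x_u^2$.

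Let $\psi(t)=\sin^2(\pi t/2)$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Then $\psi'=\pi\sqrt{\psi(1-\psi)}$.

### 1. Blocks

**Scale blocks** record progress at each length scale. For $j=0,\dots,S$ there is a block $x_j$ labeled by all nodes, and a scalar $y_j$. Put
$$s_j=\sum_{i=j}^S2^iy_i,\qquad q_{j,z}(v)=\psi\Big(\frac{D_z(v)-s_j}{2^j}\Big).$$

**List blocks** assemble a node of larger score. For each dyadic interval $I\subseteq[K]$ of length $2^l$, $0\le l\le J$, there is a block $x_I$ labeled by the lists with slots in $I$. Put
$$q_{I,z}(u)=\psi\big(D_z(u)-s_0+3l+3\big)\cdot\frac1{|I|}\sum_{c\in u}z_c.$$

The parameter vector is
$$w=\big((2^jx_j)_j,\ (2^jy_j)_j,\ (\sqrt{|I|/K}\;x_I)_I\big).$$
Let $\mathcal C$ be the convex set on which every block has nonnegative coordinates and norm at most $1$, and every $y_j$ lies in $[-4,4]$.

### 2. Guides

The value of a block has zero derivative in a coordinate that carries no mass. Guides supply the missing first-order force. For a scalar $a$ and a vector $\Gamma$, let
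$$\phi(a,\Gamma)=\frac{a\|\Gamma\|^2}{\sqrt{a^2+\|\Gamma\|^2}},\qquad\phi(0,0)=0.$$
This is a cubic form divided by the Euclidean norm. Its gradient vanishes at the origin and is Lipschitz with a universal constant. For $a\ge0$, the function is nondecreasing in $a$ and in $\|\Gamma\|$, and
$$a+\partial_a\phi(a,\Gamma)=a+\frac{\|\Gamma\|^4}{(a^2+\|\Gamma\|^2)^{3/2}}\ge\frac{\|\Gamma\|}3.\tag{B.1}$$
To check (B.1), treat $a\ge\|\Gamma\|$ and $a<\|\Gamma\|$ separately.

A *guide* for a block $x$ assigns to each label $u$ a vector $\Gamma_u$, built from other blocks, and a switch $\chi_z(u)\in\{0,1\}$. It contributes $\sum_u\phi(x_u,\chi_z(u)\Gamma_u)$. We use four kinds. The switches equal $1$ in the first three.

1. **Copying.** Block $x_j$ has the guide $\Gamma_v=x_{j+1,v}$, where $x_{S+1}$ is the constant unit vector at the root. For $j\ge1$ it also has the guide $\Gamma_v=x_{j-1,v}$.

2. **Choosing an item.** Block $x_{\{k\}}$ has the guide $\Gamma_{\{(v,k,a)\}}=x_{0,v}/\sqrt A$, with $\Gamma_\emptyset=0$.

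3. **Merging.** Let $I$ have halves $I'$ and $I''$. Append to each of $x_{I'}$ and $x_{I''}$ a constant coordinate $1$, labeled by the empty list. Let $\Gamma_u$ collect the entries of their tensor product whose two labels have union $u$. If $u'$ and $u''$ are the two halves of $u$, then
$$\|\Gamma_u\|^2=\big(x_{I',u'}^2+\mathbb 1\{u'=\emptyset\}\big)\big(x_{I'',u''}^2+\mathbb 1\{u''=\emptyset\}\big).$$

4. **Returning.** For a list $u$, let $u^{(t)}$ consist of its items with parents of height $t$. Block $x_0$ has a second guide, which vanishes at the root. At a node $v=(u',\beta)$ of height $t+1$,
$$\Gamma_v=\sqrt\beta\,\big(x_{[K],u}\big)_{u:\,u^{(t)}=u'},\qquad\chi_z(v)=\mathbb 1\{\beta\le m_z(u')<\beta+\tau,\ \ D_z(u')\ge-9R\}.$$

For each $z$, the returning guide satisfies
$$\sum_v\chi_z(v)\|\Gamma_v\|^2\le\sum_ux_{[K],u}^2\sum_t\max\{0,m_z(u^{(t)})\}\le\tfrac12\|x_{[K]}\|^2.$$
Thus every switched guide is a constant unit vector, a linear contraction of one block, or the tensor product in item 3.

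### 3. Definition and Regularity

Let $U_{j,z}$ and $U_{I,z}$ be the total guide contributions of the blocks. With $\Lambda=12(J+1)$, define
$$\Psi_z(w)=\sum_{j=0}^S2^j\Big[\Lambda(y_j+5)\Big(G_{j,z}-\frac12\Big)+\eta U_{j,z}\Big]+\sum_I\frac{|I|}K\Big[G_{I,z}+\eta U_{I,z}\Big].\tag{B.2}$$
To control this function away from $\mathcal C$, we first pass each block through a fixed smooth radial map into the ball of radius $2$, and each $y_j$ through a fixed smooth map into $[-4.5,4.5]$. These maps are the identity near the unit ball and near $[-4,4]$, respectively. Their first two derivatives are bounded by universal constants. In particular, $|s_j|\le9R$ everywhere.

**Lemma B.1.** *The function $\Psi_z$ depends only on the masked example, and $\nabla\Psi_z(0)$ does not depend on $z$. For some $B_0=J^{O(1)}$, it is $B_0$-Lipschitz and $B_0$-smooth, and $|\Psi_z|\le B_0N$.*

*Proof.* By (A.1), an invisible node has $D_z<-10R$, and so does any list with an invisible parent. Their qualities vanish for all $w$, since $|s_j|\le9R$ and $3J+3\le R$. The switch of a node with an invisible parent also vanishes. All remaining qualities and switches involve only unerased coordinates.

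At $w=0$, the values and the returning guide have zero gradient, and the values are zero. No other term involves $z$.

Each bracket in (B.2) is a function of at most four blocks and scalars besides its threshold, which is $s_j/2^j$ or $s_0$. In these arguments it is bounded, Lipschitz and smooth with constants $O(J)$. This follows from the properties of $\psi$, $\phi$ and the guides, and does not depend on the number of labels.

A scale term has the form $2^jT(\xi/2^j)$, where $T$ is the bracket and $\xi$ lists $2^j$ times its arguments. This rescaling does not increase the Lipschitz or smoothness constant. The $m$ list terms of one level have the form $m^{-1}\sum_IT_I(\sqrt m\,\xi_I)$, where $\xi_I$ lists the arguments divided by $\sqrt m$. As a function of $\xi=(\xi_I)_I$, this sum also has constants $O(J)$.

In both cases the map $w\mapsto\xi$ and its derivative are $O(J)$-Lipschitz. There are $O(J)$ scales and levels, which gives the two constants. Finally, $|\Psi_z|=O(JR+J^2)$. □

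Put $\varepsilon=\eta^4$ and $M=2B_0(B_0+1)/\varepsilon$. Let $\bar w$ denote the projection of $w$ onto $\mathcal C$. Let $P\ge0$ be the Huber function of the distance to $\mathcal C$ that vanishes on $\mathcal C$ and has gradient
$$\nabla P(w)=\min\Big\{M,\frac{B_0+1}{\|w-\bar w\|}\Big\}(w-\bar w).$$
It is $(B_0+1)$-Lipschitz and $M$-smooth. The loss is
$$h(w;z)=\frac2\varepsilon\big(B_0N-\Psi_z(w)+P(w)\big).$$
Lemma B.1 gives Proposition 4(a).

## C. Stationary Points Contain Winning Nodes

We drop the subscript $z$ from $\Psi$, $G$, $q$ and $\chi$ to denote expectation over $z$, and write $D=D_p$.

**Lemma C.1.** *If $p$ is regular and $\|\nabla\bar h(w)\|\le1$, then at $\bar w$ the block $x_0$ has mass at least $1/10$ on winning nodes.*

We first derive optimality conditions at $\bar w$. The hypothesis says $\|\nabla\Psi(w)-\nabla P(w)\|\le\varepsilon/2$. Hence $\|\nabla P(w)\|<B_0+1$, and so $\|w-\bar w\|\le(B_0+1)/M$. By smoothness,
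$$\|\nabla\Psi(\bar w)-\nabla P(w)\|\le\varepsilon,\tag{C.1}$$
and $\nabla P(w)$ lies in the normal cone of $\mathcal C$ at $\bar w$. From now on, everything is evaluated at $\bar w$.

Divide the gradient of $\Psi$ with respect to a block $x$ by the weight of that block, $2^j$ or $|I|/K$. The result has coordinates $2c\,q(u)x_u+\eta\mathcal F_u$. Here $c=\Lambda(y_j+5)\ge1$ for scale blocks and $c=1$ for list blocks.

The vector $\mathcal F$ comes from the guides of $x$ and from the guides in which $x$ is an input. Each of these contributions is nonnegative on $\mathcal C$, by the monotonicity of $\phi$. Also $\|\mathcal F\|\le C_1$ for a universal $C_1$. Indeed, neighboring weights differ by a factor of at most two, and the $K$ blocks that choose items from $x_0$ have total weight one.

By (C.1), each block has a residual vector $e$ and a multiplier $\mu\ge0$ such that $\mu\|x\|^2=\mu$ and
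$$2c\,q(u)x_u+\eta\mathcal F_u\le\mu x_u+e_u,\qquad\text{with equality if }x_u>0.\tag{C.2}$$
The residuals satisfy $\sum_j\|e_j\|^2+\sum_I\frac{|I|}K\|e_I\|^2\le\eta^8$.

Call a block *accurate* if $\|e\|\le\eta^3$. All scale blocks are accurate, and the inaccurate list blocks have total weight at most $\eta^2$. Put $C_2=C_1+2$.

**Lemma C.2.** *Consider an accurate block and one of its guides. Suppose a set $\mathcal U$ of labels satisfies $\sum_{u\in\mathcal U}\|\Gamma_u\|^2\ge\eta^2$, and that $q(u)\ge\theta$ and $\chi(u)\ge1/3$ on $\mathcal U$. Then $G\ge\theta-C_2\eta$.*

*Proof.* By (B.1), $x_u+\mathcal F_u\ge\|\Gamma_u\|/9$ on $\mathcal U$. If $\mu\le2c\theta-\eta$, then (C.2) gives $e_u\ge\eta(x_u+\mathcal F_u)$ on $\mathcal U$. This implies $\|e\|\ge\eta^2/9>\eta^3$, a contradiction. Hence $\mu>2c\theta-\eta$.

Multiplying (C.2) by $x_u$ and summing gives $\mu\le2cG+C_1\eta+\eta^3$. Combine the two inequalities and use $c\geq1$. □

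*Proof of Lemma C.1.* Lemma A.1 gives two implications for scale blocks:
$$q_j(v)>\kappa\ \Rightarrow\ D(v)\ge s_j-1,\qquad D(v)\ge s_j+2^j+1\ \Rightarrow\ q_j(v)\ge1-\kappa.\tag{C.3}$$
For a list block with $|I|=2^l$, let $\bar p(u)=|I|^{-1}\sum_{c\in u}p_c$. Then $q_I(u)\le\bar p(u)$, and
$$q_I(u)>\kappa\ \Rightarrow\ D(u)\ge s_0-3l-4,\qquad D(u)\ge s_0-3l-1\ \Rightarrow\ q_I(u)\ge\bar p(u)-\kappa.\tag{C.4}$$

The derivative of $\Psi$ in the coordinate $2^jy_j$ equals $\Lambda(G_j-\frac12)-Z_j$, where $Z_j$ collects the derivatives of the qualities. The formula for $\psi'$ and the Cauchy–Schwarz inequality give
$$0\le Z_j\le9\pi\Lambda\sum_{i\le j}\sqrt{1-G_i}+2(J+1).\tag{C.5}$$
By (C.1), $y_j=4$ if this derivative exceeds $1$, and $y_j=-4$ if it is below $-1$.

**Step 1: every scale block has $G_j\ge1/4$.** We use downward induction on $j$, with $s_{S+1}=0$. Block $x_{j+1}$ has mass at least $1/5$ on nodes with $D(v)\ge s_{j+1}-1$. For $j=S$ this mass is at the root. Otherwise it follows from $G_{j+1}\ge1/4$ and (C.3).

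Suppose $G_j<1/4$. Then $y_j=-4$, so these nodes satisfy $D(v)\ge s_j+4\cdot2^j-1$. Hence $q_j(v)\ge1-\kappa$. Lemma C.2, applied to the copying guide, gives $G_j\ge1-\kappa-C_2\eta$, a contradiction.

In particular, $x_0$ has mass at least $1/5$ on nodes with $D(v)\ge s_0-1$. Since $s_0\ge-8R+4$, those of height $N+1$ are winning. Suppose the lemma is false. Then $x_0$ has mass at least $1/10$ on nodes of height at most $N$ with $D(v)\ge s_0-1$.

**Step 2: the top list block has $G_{[K]}\ge0.85$.** Since $p$ is regular, the guide of $x_{\{k\}}$ has mass at least $1/200$ on items with $p_c\ge0.9$ and parent score at least $s_0-1$. If this block is accurate, (C.4) and Lemma C.2 give
$$G_{\{k\}}\ge0.9-(C_2+1)\eta.\tag{C.6}$$

Now let $|I|=2^l>1$. For each half $I'$, define a set $\mathcal U_{I'}$ as follows.

- If $G_{I'}\ge2\eta$, take the labels with $q_{I'}(u)\ge G_{I'}-\eta$. They have mass at least $\eta$.
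- Otherwise take only the empty list. It has mass at least $1$ after the constant coordinate is appended.

In both cases the chosen labels satisfy $\bar p(u)\ge G_{I'}-2\eta$ and $D(u)\ge s_0-3l-1$. The merging guide has mass at least $\eta^2$ on unions of a label in $\mathcal U_{I'}$ with a label in $\mathcal U_{I''}$. If $x_I$ is accurate, (C.4) and Lemma C.2 give
$$G_I\ge\tfrac12(G_{I'}+G_{I''})-(C_2+3)\eta.\tag{C.7}$$

For inaccurate blocks, (C.6) and (C.7) hold after subtracting $1$ on the right. Summing with weights $|I|/K$ gives
$$G_{[K]}\ge0.9-(J+1)(C_2+3)\eta-\eta^2\ge0.85$$
when $c_0$ is small.

**Step 3: $G_0\ge1-\delta$, where $\delta=(C_2+1)\eta$.** By Step 2, $x_{[K]}$ has mass at least $1/4$ on lists $u$ with $q_{[K]}(u)\ge0.8$. Each has $m_p(u)\ge0.3$ and $D(u)\ge s_0-3J-4$. Since $m_p(u)=\sum_tm_p(u^{(t)})$, the sublists $u'=u^{(t)}$ with $m_p(u')\ge2\beta_0$ contribute at least $0.2$ to this sum.

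Fix such a sublist $u'$. We have $D(u')\ge D(u)\ge-9R+1$. By Lemma A.1, with probability at least $1-\kappa$, we have $D_z(u')\ge-9R$ and $m_z(u')$ lies in one of two adjacent cells of the grid $\tau\mathbb Z$. Hence some node $v=(u',\beta)$ satisfies
$$\chi(v)\ge1/3,\qquad|\beta-m_p(u')|\le2\tau,\qquad\beta\ge m_p(u')/2.$$
Its score is at least $s_0-3J-4+\gamma-2=s_0+2$, so $q_0(v)\ge1-\kappa$.

Over all nodes obtained in this way, the returning guide has $\sum_v\|\Gamma_v\|^2\ge\frac14\cdot\frac{0.2}2=\frac1{40}$. Lemma C.2 gives $G_0\ge1-\delta$.

**Step 4: a contradiction.** Suppose $G_i\ge1-\delta$ for all $i\le j$. By (C.5), the derivative in $2^jy_j$ is at least
$$\Lambda\Big(\frac12-\delta-9\pi(J+1)\sqrt\delta\Big)-2(J+1)\ge\frac\Lambda4-2(J+1)>1$$
when $c_0$ is small. Hence $y_j=4$.

Let $j<S$. By (C.3), $x_j$ has mass at least $1/5$ on nodes with
$$D(v)\ge s_j-1=s_{j+1}+4\cdot2^j-1\ge s_{j+1}+2^{j+1}+1.$$
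These nodes have $q_{j+1}(v)\ge1-\kappa$. Lemma C.2, applied to the upward copying guide, gives $G_{j+1}\ge1-\delta$.

By induction, $G_S\ge1-\delta$ and $y_S=4$. But then $s_S=4R$, while every node has $D_z\le R$. So $G_S=0$, a contradiction. □

## D. Completion of the Proof

It remains to prove Proposition 4(b). Given a learner's output $\hat w$, project it onto $\mathcal C$ and output each node $v$ with probability $x_{0,v}^2$. Any remaining probability goes to the root. This procedure does not use $p$.

If $p$ is regular and $\|\nabla\bar h(\hat w)\|\le1$, Lemma C.1 shows that the chosen node is winning with conditional probability at least $1/10$. Lemma A.2 therefore gives
$$\mathbb P\{\|\nabla\bar h(\hat w)\|\le1\}\le0.01+10\kappa\le\frac1{10}.\qquad\square$$
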